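\documentclass[twocolumn]{autart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{^{\star}}
\newcommand{\tr}{\intercal}

\begin{document}

\begin{frontmatter}

\title{Locally Defined Convex Invariant Sets for Uniform Vehicle Chains: A $\log\log n$ Law and Its One Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parallel explicit model predictive control (MPC) uses separable state constraints to save memory and control invariant state constraints to remain feasible. This paper determines how nearly the two requirements can be reconciled on the benchmark of that method: a chain of $n$ identical vehicles of mass $m$, joined by springs $k$ and dampers $d$, actuated at one end, and discretized by a stable Euler step. We consider compact convex control invariant sets that contain the origin in their interior and are defined by constraints on windows of $r$ consecutive vehicles. If $d^2 \neq km$, the least possible $r$ lies between $\frac17 \ln\ln n - C$ and $10 \ln\ln n + C$, where $C$ does not depend on $n$. The lower bound allows an unbounded input and a different convex set in every window. The upper bound is attained by an explicit, though thin, polytope that is invariant with zero input. If $d^2 = km$, the least window length is $2$ for all large $n$. For the published benchmark data, no such set is fully separable once there are five vehicles.
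\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec::introduction}
Invariant sets are the standard certificate that a constrained controller can keep running forever~\cite{Blanchini1999,Rawlings2017}. For a stable linear system, an invariant polytope is obtained by imposing the constraints over a sufficiently long prediction~\cite{Gilbert1991}. However, if the system is a large network, every predicted step couples more subsystems, and the resulting inequalities lose the structure on which distributed algorithms depend. The question is how much of this coupling is necessary.

Much work has gone into avoiding the coupling altogether. Products of local invariant sets can be designed by comparison arguments~\cite{Rakovic2010}, by treating the neighbors as disturbances~\cite{Riverso2012}, or by convex optimization~\cite{Nilsson2015}, and their invariance has recently been characterized in terms of the subsystems for continuous-time networks~\cite{Cherkaoui2026}. Stable positive linear systems always have invariant boxes~\cite{Rantzer2015}; for nonlinear monotone systems, constructions and counterexamples can be found in~\cite{Dirr2015}. Other authors let the local sets vary in time~\cite{Conte2016} or reconstruct a global invariant set from a decomposition~\cite{Decardi2022}. These results provide constructions and tests for a structure that is chosen beforehand. They do not tell us how many subsystems each constraint must involve when products fail.

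This matters for the parallel explicit MPC scheme of Jiang, Oravec, Houska, and Kvasnica~\cite{Jiang2019}. On a spring-vehicle-damper chain, they report explicit solution maps whose size does not depend on the number of vehicles, because the state constraint set is a product. Their recursive feasibility result assumes that the same set is control invariant, and their Remark~3 leaves the construction of such sets aside. Later versions of the method treat input constraints only~\cite{Jiang2021} or use time-varying constraint margins~\cite{Shi2022}.

Therefore, we ask how local the description of a convex control invariant set of this chain can be. Each constraint may involve $r$ consecutive vehicles, the windows may overlap, and the local sets may have any convex shape. What is the least $r$ for a chain of $n$ vehicles?

The contribution of this paper is an answer for chains of identical vehicles with a stable Euler discretization, as introduced in Section~\ref{sec::problem}, and for compact convex sets with the origin in their interior. Unless $d^2 = km$, no fixed window length works for all $n$, and the optimal length has order $\log\log n$. Theorem~\ref{thm::upper} provides the construction and Theorem~\ref{thm::lower} the matching lower bound. At the single damping value $d^2 = km$, two vehicles per constraint suffice (Proposition~\ref{prop::matched}). We are not aware of an earlier growth law of this kind for invariant sets.

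Several ingredients come from the theory of partial differential equations. Bounding the amplitudes of left-going and right-going waves is the idea behind the invariant regions of Chueh, Conley, and Smoller~\cite{Chueh1977}, who also showed that such pointwise regions require the viscosity to be compatible with the waves. Combining the squares of consecutive derivatives in a maximum principle is Bernstein's technique~\cite{Bernstein1906}, and the Fourier estimates are standard for difference schemes~\cite{Thomee1965}. The new steps are a hierarchy of length scales that closes after $\mathcal O(\log\log n)$ derivatives, and an induction on the degree of polynomials, which excludes local constraints of every convex shape below that order.

Finally, Section~\ref{sec::mpc} discusses consequences for MPC and Section~\ref{sec::example} evaluates the benchmark data of~\cite{Jiang2019}. Conclusions are drawn in Section~\ref{sec::conclusions}.

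\section{Constrained vehicle chains}
\label{sec::problem}
Let $x_i = (p_i,v_i)$ be the position and velocity of vehicle $i \in \{1,\ldots,n\}$, where $n \geq 3$. The model of~\cite[Example~1]{Jiang2019} is
\begin{equation}
\label{eq::chain}
\begin{aligned}
p_i^+ &= p_i + h v_i, && i \leq n,\\
v_i^+ &= v_i + \tfrac{h}{m} ( y_{i-1} - 2 y_i + y_{i+1} ), && i < n,\\
v_n^+ &= v_n + \tfrac{h}{m} ( y_{n-1} - y_n + u ),
\end{aligned}
\end{equation}
with $y_i = k p_i + d v_i$ and a wall at $x_0 = 0$. We abbreviate~\eqref{eq::chain} as $x^+ = A_n x + B_n u$.

\begin{assumption}
\label{ass::blanket}
Throughout the paper,
\begin{enumerate}
\item[a)] the input set $\mathbb U \subseteq \mathbb R$ contains $0$;
\item[b)] the constants $m,k,d,h > 0$ satisfy $hk < d$ and $2hd - h^2 k < m$.
\end{enumerate}
\end{assumption}
Dividing $k$, $d$, and $u$ by $m$, we set $m=1$ in all constructions and proofs. The letters $c$ and $C$ denote positive constants that depend only on $m,k,d,h$ and may change from line to line.

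\begin{remark}
\label{rem::stable}
By Jury's test, Assumption~\ref{ass::blanket}b) places both roots of
\begin{equation}
\label{eq::char}
(\lambda-1)^2 + \omega \left( h^2 k + h d (\lambda-1) \right) = 0
\end{equation}
in the open unit disc for all $\omega \in (0,4]$. The eigenvalues of $A_n$ solve~\eqref{eq::char} with $\omega \in (0,4)$ an eigenvalue of the stiffness matrix for unit springs. Thus, $A_n$ is Schur stable for every $n$.
\end{remark}

\subsection{Locally defined invariant sets}
For a given $r \leq n$, window $i$ consists of the vehicles $i,\ldots,i+r-1$. We write $x_{[i]} = (x_i,\ldots,x_{i+r-1})$.

\begin{definition}
A set $\mathbb X \subseteq \mathbb R^{2n}$ has width at most $r$ if there are sets $K_i \subseteq \mathbb R^{2r}$ such that
\begin{equation}
\label{eq::width}
\mathbb X = \left\{ x \mid x_{[i]} \in K_i, \; 1 \leq i \leq n-r+1 \right\}.
\end{equation}
It is called admissible if it is compact and convex, contains $0$ in its interior, and is control invariant, i.e., for every $x \in \mathbb X$ there is a $u \in \mathbb U$ with $A_n x + B_n u \in \mathbb X$. The least width of an admissible set is denoted by $r\opt(n)$.
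\end{definition}

Notice that the sets $K_i$ may depend on $i$ and $n$ in an arbitrary way. No bound is imposed on their complexity or on their aspect ratios.

\subsection{Separable sets}
Sets of width $1$ are the products used in~\cite{Jiang2019}. They can be excluded by a small-gain argument of the usual kind; compare~\cite{Rakovic2010}. Consider one vehicle that is driven by its neighbors,
\begin{equation}
\label{eq::single}
p^+ = p + h v, \qquad v^+ = v + h(\eta - 2y),
\end{equation}
with $y = kp+dv$. Let $\varepsilon_t$ be the value of $1-2y$ at time $t$ if the vehicle starts from the origin and $\eta \equiv 1$, and set
\[
\gamma = \sum_{t \geq 1} | \varepsilon_t - \varepsilon_{t-1} | .
\]
Appendix~\ref{app::product} proves the following statement.

\begin{proposition}
\label{prop::product}
Let Assumption~\ref{ass::blanket} hold. Then $\gamma \geq 1 - 2\min_t \varepsilon_t > 1$, and no admissible set has width $1$ if $\gamma \cos(\pi/n) > 1$.
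\end{proposition}

\section{Invariant sets of optimal width}
\label{sec::main}
In this section we construct admissible sets of small width and show that the order of this width cannot be improved.

\subsection{Preliminaries}
\label{sec::prelim}
Let $A$ denote the map that applies the first two lines of~\eqref{eq::chain} at every site of a sequence $(x_i)_{i \in \mathbb Z}$. A state of the finite chain is extended to such a sequence by the reflections
\begin{equation}
\label{eq::reflect}
x_{-i} = -x_i, \qquad x_{2n+1-i} = x_i .
\end{equation}
These imply $x_0 = 0$, $x_{n+1} = x_n$, and $x_{i+2n+1} = -x_i$. Since $A$ commutes with both reflections, it maps the extension of $x$ to the extension of $A_n x$. Moreover, a condition on $r$ consecutive entries of the extension involves at most $r$ consecutive vehicles.

We identify Laurent polynomials in $z$ with operators on sequences by setting $(zf)_i = f_{i+1}$, and we write $D = z-1$. Under $A$, the sequence $\xi = (Dp,v)$ of elongations and velocities obeys $\xi^+ = G\xi$, where
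\[
G = I + h(z-1)\Gamma, \quad
\Gamma = \begin{pmatrix} 0 & 1 \\ k/z & \; d(z-1)/z \end{pmatrix}.
\]
The eigenvalues $s_\pm = \pm\sqrt k$ of $\Gamma(1)$ are the two wave speeds. The next lemma, proven in Appendix~\ref{app::waves}, provides local approximations $W^\pm \xi$ of the corresponding wave amplitudes.

\begin{lemma}
\label{lem::waves}
Let Assumption~\ref{ass::blanket} hold. There are an integer $\tau \geq 1$, constants $\kappa, C_0 > 0$, $1 \times 2$ Laurent polynomial matrices $W^\pm$ and $R^\pm$, and Laurent polynomials $\Pi^\pm = \sum_j \kappa^\pm_j z^j$, whose coefficients are non-negative, sum to $1$, and satisfy $\kappa^\pm_0,\kappa^\pm_1 \geq \kappa$, such that
\begin{align}
& W^\pm G^\tau = \Pi^\pm W^\pm + R^\pm D^3, \label{eq::intertwine}\\
& \|\xi\|_\infty \leq C_0 \big( \max_\pm \|W^\pm \xi\|_\infty + \|D\xi\|_\infty \big), \label{eq::recover}\\
& \|G^t \xi\|_2 \leq C \|\xi\|_2, \label{eq::energy}\\
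& \|D G^t \xi\|_\infty \leq C t^{-1/4} \|\xi\|_\infty \label{eq::smooth}
\end{align}
for all sequences $\xi$ and all integers $t \geq 1$.
\end{lemma}

\subsection{Construction}
If the last term in~\eqref{eq::intertwine} were absent, the amplitudes would be updated by averaging and a bound on them would be invariant. To control this term, we need a bound on the third differences. That bound is disturbed by the sixth differences, and so on. The main idea of Algorithm~\ref{alg::set} is to pay for each disturbance with the dissipation of the averaging step. Level $j$ is assigned a length scale $\ell_j$ and gains a margin of order $\ell_j^{-2}$. Its disturbance has order at most $\ell_{j+3}^{-3}$. Thus, each scale may be a fixed power, smaller than one, of its predecessor. A constant scale is reached after $\mathcal O(\log\log n)$ levels, and there~\eqref{eq::smooth} closes the hierarchy.

\begin{algorithm}[htbp!]
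\caption{Invariant polytope of small width}
\textbf{Initialization:} Set $\delta = \kappa^2/32$. Choose a constant $\ell_*$ and an integer $L$.
\begin{enumerate}
\item[\textbf{1)}] Set $\ell_1 = \max\{2n,\ell_*\}$, $M_0 = 1$,
\[
\ell_{j+1} = \ell_j^{9/10}, \qquad M_j = M_{j-1}/\ell_j,
\]
and let $J$ be the last index with $\ell_J \geq \ell_*$.
\item[\textbf{2)}] For $1 \leq j \leq J$, inscribe in the unit circle a regular polygon $\mathbb P_j$ that contains the centered disc of radius $1-\delta/\ell_j^2$, using the least even number of edges.
\item[\textbf{3)}] Let $\mathbb X_0$ be the set of states whose extension~\eqref{eq::reflect} satisfies
\begin{align}
\left( \frac{(D^j W^\pm \xi)_i}{M_j}, \frac{(D^{j-1} W^\pm \xi)_i}{\sqrt2\, M_{j-1}} \right) &\in \mathbb P_j, \label{eq::levels}\\
\| D^{J+1} G^{t\tau} \xi \|_\infty &\leq M_{J+3} \label{eq::top}
\end{align}
for both signs, all $i \in \mathbb Z$, $1 \leq j \leq J$, and $0 \leq t < L$.
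\item[\textbf{4)}] Return $\mathbb X = \{ x \mid A_n^t x \in \mathbb X_0, \; 0 \leq t < \tau \}$.
\end{enumerate}
\label{alg::set}
\end{algorithm}

\begin{theorem}
\label{thm::upper}
Let Assumption~\ref{ass::blanket} hold. The constants $\ell_*$ and $L$ can be chosen independently of $n$ such that Algorithm~\ref{alg::set} returns an admissible polytope $\mathbb X$ with $A_n \mathbb X \subseteq \mathbb X$ and width at most
\[
10 \ln\ln n + C .
\]
It is defined by $\mathcal O(n)$ inequalities per vehicle, and the ratio of its outer to its inner radius in the maximum norm is $\mathcal O(n^{12})$.
\end{theorem}

The proof is given in Appendix~\ref{app::upper}.

\subsection{A matching lower bound}
The next theorem is the main result of this paper. Its proof occupies Appendix~\ref{app::lower}.

\begin{theorem}
\label{thm::lower}
Let Assumption~\ref{ass::blanket} hold and let $d^2 \neq km$. Then every admissible set has width at least $\frac17 \ln\ln n - C$, even if $\mathbb U = \mathbb R$. Consequently,
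\[
\tfrac17 \ln\ln n - C \;\leq\; r\opt(n) \;\leq\; 10 \ln\ln n + C .
\]
\end{theorem}

The mechanism is as follows. By duality, invariance means that each local inequality, propagated by one time step, is a convex combination of local inequalities from adjacent windows. We encode an inequality by a polynomial of degree at most $2r$, which records its response to plane waves. If the repeated splitting does not increase the total size of these polynomials, their values at $s_+$ and at $s_-$ must travel in opposite directions. A substantial part of the polynomials then nearly vanishes at one of the two points and can be divided by a linear factor. Each such reduction of the degree raises the required time to a fixed power, which explains the double logarithm.

\begin{corollary}
\label{cor::lyapunov}
Let Assumption~\ref{ass::blanket} hold and let $d^2 \neq km$. Consider positive definite functions $V(x) = \max_i V_i(x_{[i]})$ with convex $V_i: \mathbb R^{2r} \to \mathbb R$ such that every $x$ admits a $u \in \mathbb U$ with $V(A_n x + B_n u) \leq V(x)$. The least $r$ for which such a function exists is $\Theta(\log\log n)$.
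\end{corollary}

\noindent
\textbf{Proof.}
The set $\{ x \mid V(x) \leq 1 \}$ is admissible and has width at most $r$, so Theorem~\ref{thm::lower} applies. Conversely, the gauge of the polytope from Theorem~\ref{thm::upper} has the required form.
\hfill\qed

\subsection{Matched dampers}
The exception in Theorem~\ref{thm::lower} is necessary.

\begin{proposition}
\label{prop::matched}
Let Assumption~\ref{ass::blanket} hold and let $d^2 = km$. Then the inequalities $|v_n| \leq 1$ and
\begin{equation}
\label{eq::matched}
\begin{aligned}
\left| v_i + \tfrac dm (p_i - p_{i-1}) \right| &\leq 1, \\
\left| v_{i-1} - \tfrac dm (p_i - p_{i-1}) \right| &\leq 1,
\end{aligned}
\qquad 1 \leq i \leq n,
\end{equation}
define an admissible set. In particular, $r\opt(n) = 2$ for all sufficiently large $n$.
\end{proposition}

\noindent
\textbf{Proof.}
Set $w_i = v_i + d(p_i - p_{i-1})$ on the extension~\eqref{eq::reflect}. The listed inequalities say that $|w_i| \leq 1$ for $-n \leq i \leq n$, and hence for all $i$. For $u = 0$, substituting $k = d^2$ gives
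\[
w_i^+ = (1-hd)\, w_i + hd\, w_{i+1} .
\]
Since $hk<d$ means $hd<1$, the set is invariant. It is bounded, because~\eqref{eq::matched} implies $|v_i + v_{i-1}| \leq 2$, which bounds the velocities and then the elongations. The last statement follows from Proposition~\ref{prop::product}.
\hfill\qed

\section{Consequences for parallel explicit MPC}
\label{sec::mpc}

\subsection{Recursive feasibility}
The polytope $\mathbb X$ from Theorem~\ref{thm::upper} remains invariant under scaling. Thus, it can be placed inside any physical constraint set that has the origin in its interior. For $x \in \mathbb X$, the set
\[
\{ u \in \mathbb U \mid A_n x + B_n u \in \mathbb X \}
\]
contains $0$. The first decoupled problem of the controller in~\cite{Jiang2019} selects its input from this set. Hence, if $\mathbb X$ serves as state constraint and terminal region, that controller is recursively feasible for any number of iterations. For a state weight $Q \succ 0$, the solution of $A_n^\tr P A_n - P = -Q$ provides a terminal cost that satisfies the usual decrease condition on all of $\mathbb X$.

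Conversely, for $d^2 \neq km$, Theorem~\ref{thm::lower} shows that a bounded convex $\mathbb X$ with the origin in its interior cannot provide this certificate for all $n$ if each constraint sees only a fixed number of consecutive vehicles.

\subsection{Storage}
The constraints~\eqref{eq::levels} and~\eqref{eq::top} are the same at every site. If each linear form defining $\mathbb X$ is given its own algebraic variable, these variables are confined to a product of intervals and of copies of the polygons $\mathbb P_1,\ldots,\mathbb P_J$. Each defining equation involves $\mathcal O(\log\log n)$ vehicles. The Euclidean projection onto a polygon with $F$ edges has $2F+1$ affine pieces, so all these projections together need $\mathcal O(n)$ regions.

\begin{remark}
Theorems~\ref{thm::upper} and~\ref{thm::lower} are asymptotic, and their additive constants have not been evaluated. The polytope of Algorithm~\ref{alg::set} is thin in the rapidly oscillating directions and is not meant to approximate the maximal control invariant set. The lower bound concerns sets of the form~\eqref{eq::width}. It does not cover projections of sets with additional variables, or the time-varying constructions of~\cite{Conte2016,Shi2022}.
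\end{remark}

\section{Numerical example}
\label{sec::example}
The benchmark in~\cite{Jiang2019} has $m=1$, $k=d=3$, and $h=0.1$. These values satisfy Assumption~\ref{ass::blanket} and $d^2 \neq km$. The step response of~\eqref{eq::single} has the following exact values.
\begin{center}
\scriptsize
\begin{tabular}{cccc}
\toprule
$t$ & $p$ & $v$ & $\varepsilon_t$ \\
\midrule
$0$ & $0$ & $0$ & $1$ \\
$1$ & $0$ & $0.1$ & $0.4$ \\
$2$ & $0.01$ & $0.14$ & $0.1$ \\
$3$ & $0.024$ & $0.15$ & $-0.044$ \\
$4$ & $0.039$ & $0.1456$ & $-0.1076$ \\
$5$ & $0.05356$ & $0.13484$ & $-0.1304$ \\
\bottomrule
\end{tabular}
\end{center}
Thus, $\gamma \geq 1.2608$ and $\gamma \cos(\pi/5) > 1.01$. By Proposition~\ref{prop::product}, no product set is admissible for $n \geq 5$, whatever the shapes of its factors and the input bounds. By Theorem~\ref{thm::lower}, every other fixed width fails for sufficiently long chains, too. In contrast to this, if the damping is lowered from $3$ to $\sqrt3$, Assumption~\ref{ass::blanket} still holds and Proposition~\ref{prop::matched} provides an admissible set of width $2$ for every $n$.

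\section{Conclusions}
\label{sec::conclusions}
This paper has quantified the conflict between separability and invariance for uniform spring-vehicle-damper chains with a stable Euler step and one actuator at the end. For $d^2 \neq km$, the constraints of a compact convex control invariant neighborhood of the origin must couple an unbounded number of consecutive vehicles as the chain grows, and order $\log\log n$ is both necessary and sufficient. For $d^2 = km$, the two waves decouple exactly and constraints on neighboring pairs are enough.

\begin{thebibliography}{10}

\bibitem{Bernstein1906}
S.~Bernstein.
\newblock Sur la g\'en\'eralisation du probl\`eme de {D}irichlet.
\newblock {\em Mathematische Annalen}, 62:253--271, 1906.

\bibitem{Blanchini1999}
F.~Blanchini.
\newblock Set invariance in control.
\newblock {\em Automatica}, 35:1747--1767, 1999.

\bibitem{Cherkaoui2026}
O.~Cherkaoui Dekkaki, S.~Belamfedel Alaoui, O.~Reynaud, M.~Maghenem, A.~Iovine, and A.~Saoud.
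\newblock Invariance is compositional for continuous-time systems: From sleekness to {L}ebesgue density.
\newblock arXiv:2609.36539, 2026.

\bibitem{Chueh1977}
K.N. Chueh, C.C. Conley, and J.A. Smoller.
\newblock Positively invariant regions for systems of nonlinear diffusion equations.
\newblock {\em Indiana University Mathematics Journal}, 26:373--392, 1977.

\bibitem{Conte2016}
C.~Conte, C.N. Jones, M.~Morari, and M.N. Zeilinger.
\newblock Distributed synthesis and stability of cooperative distributed model predictive control for linear systems.
\newblock {\em Automatica}, 69:117--125, 2016.

\bibitem{Decardi2022}
B.~Decardi-Nelson and J.~Liu.
\newblock Computing control invariant sets of nonlinear systems: decomposition and distributed computing.
\newblock arXiv:2205.05622, 2022.

\bibitem{Dirr2015}
G.~Dirr, H.~Ito, A.~Rantzer, and B.S. R\"uffer.
\newblock Separable {L}yapunov functions for monotone systems: Constructions and limitations.
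\newblock {\em Discrete and Continuous Dynamical Systems B}, 20:2497--2526, 2015.

\bibitem{Gilbert1991}
E.G. Gilbert and K.T. Tan.
\newblock Linear systems with state and control constraints: The theory and application of maximal output admissible sets.
\newblock {\em IEEE Transactions on Automatic Control}, 36:1008--1020, 1991.

\bibitem{Jiang2019}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica.
\newblock Parallel explicit model predictive control.
\newblock arXiv:1903.06790, 2019.

\bibitem{Jiang2021}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica.
\newblock Parallel {MPC} for linear systems with input constraints.
\newblock {\em IEEE Transactions on Automatic Control}, 66:3401--3408, 2021.

\bibitem{Nilsson2015}
P.~Nilsson and N.~Ozay.
\newblock Synthesis of separable controlled invariant sets for modular local control design.
\newblock arXiv:1510.02990, 2015.

\bibitem{Rakovic2010}
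S.V. Rakovi\'c, B.~Kern, and R.~Findeisen.
\newblock Practical set invariance for decentralized discrete time systems.
\newblock In {\em IEEE Conference on Decision and Control}, 2010.

\bibitem{Rantzer2015}
A.~Rantzer.
\newblock Scalable control of positive systems.
\newblock {\em European Journal of Control}, 24:72--80, 2015.

\bibitem{Rawlings2017}
J.B. Rawlings, D.Q. Mayne, and M.M. Diehl.
\newblock {\em Model Predictive Control: Theory, Computation, and Design}.
\newblock Nob Hill Publishing, 2nd edition, 2017.

\bibitem{Riverso2012}
S.~Riverso, M.~Farina, and G.~Ferrari-Trecate.
\newblock Plug-and-play model predictive control based on robust control invariant sets.
\newblock arXiv:1210.6927, 2012.

\bibitem{Shi2022}
J.~Shi, Y.~Jiang, J.~Oravec, and B.~Houska.
\newblock Parallel {MPC} for linear systems with state and input constraints.
\newblock arXiv:2207.00037, 2022.

\bibitem{Thomee1965}
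V.~Thom\'ee.
\newblock Stability of difference schemes in the maximum-norm.
\newblock {\em Journal of Differential Equations}, 1:273--292, 1965.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop::product}}
\label{app::product}
System~\eqref{eq::single} is stable by Remark~\ref{rem::stable} with $\omega = 2$. In its step response, both $v$ and $\varepsilon_t$ tend to $0$ exponentially. Since $v$ increases by $h\varepsilon_t$ at time $t$, we have $\sum_t \varepsilon_t = 0$. This is the familiar overshoot of a loop with two integrators: the sequence $\varepsilon_t$ starts at $1$, takes a negative value, and returns to $0$. The bound on $\gamma$ follows.

Now let $K_1 \times \ldots \times K_n$ be admissible. Let $Y_i$ be the range of $y_i$ on $K_i$, let $a_i > 0$ be its diameter, and set $Y_0 = \{0\}$ and $a_0=0$. For $i<n$, the set $K_i$ is invariant under~\eqref{eq::single} for every $\eta \in Y_{i-1}+Y_{i+1}$. The impulse response from $\eta$ to $y$ is $(\varepsilon_{t-1}-\varepsilon_t)/2$. Fix a final time and apply two input sequences that take opposite extreme values, chosen according to the signs of the reversed impulse response. Comparing the outputs and letting the final time grow yields
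\[
a_i \geq \tfrac{\gamma}{2} ( a_{i-1} + a_{i+1} ), \qquad 1 \leq i < n .
\]
Multiplying by $\sin(\pi i/n)$, summing, and dropping the non-negative term with $a_n$, we find $1 \geq \gamma\cos(\pi/n)$.
\hfill\qed

\section{Proof of Theorem~\ref{thm::upper}}
\label{app::upper}
We first establish Lemma~\ref{lem::waves} and a dissipation estimate. These are then used to verify the construction.

\subsection{Proof of Lemma~\ref{lem::waves}}
\label{app::waves}
The eigenvalues $s$ of $\Gamma(z)$ solve
\begin{equation}
\label{eq::curve}
z s^2 = k + d s (z-1),
\end{equation}
and $(k/z, s)$ is a corresponding left eigenvector. Near $z=1$, there are two analytic solutions $\hat s_\pm(z)$, with $\hat s_\pm(1) = s_\pm$ and $\hat s_\pm'(1) = (d-s_\pm)/2$. Thus, the eigenvalues $\lambda_\pm = 1 + h(z-1)\hat s_\pm$ of $G$ satisfy
\begin{equation}
\label{eq::cumulants}
\ln \lambda_\pm(e^\theta) = h s_\pm \theta + \tfrac12 h(d-hk)\theta^2 + \mathcal O(|\theta|^3)
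\end{equation}
for small complex $\theta$. Choose $\tau$ with $\tau h(d-hk) \geq 1$.

The pairs of first and second moments of the probability laws with support $\{-K,\ldots,K\}$ fill the interior of the convex hull of the points $(j,j^2)$, $|j| \leq K$. The lower boundary of this hull lies at most $1/4$ above the parabola. Hence, for large $K$, there are such laws $(\kappa^\pm_j)$ with mean $\tau h s_\pm$ and variance $\tau h(d-hk)$. By~\eqref{eq::cumulants},
\[
\Pi^\pm(z) - \lambda_\pm(z)^\tau = \mathcal O(|z-1|^3).
\]
Let $W^\pm$ be the second order Taylor polynomial of $(k/z,\hat s_\pm(z))$ at $z=1$. Then $W^\pm G^\tau - \Pi^\pm W^\pm$ vanishes to third order at $z=1$, which is~\eqref{eq::intertwine}. The matrix $W$ with rows $W^+$ and $W^-$ is invertible at $z=1$, and $I - W(1)^{-1}W(z)$ is divisible by $z-1$. This gives~\eqref{eq::recover}.

Next, we claim that
\[
\| G(e^{\mathrm i\theta})^t \| \leq C e^{-c\theta^2 t}, \qquad \theta \in [-\pi,\pi] .
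\]
Near $\theta=0$, this follows from~\eqref{eq::cumulants}, because the matrix of eigenvectors and its inverse are bounded there. On the remaining compact set, the eigenvalues solve~\eqref{eq::char} with $\omega = 2-2\cos\theta > 0$, so the powers decay at a uniform exponential rate. Parseval's identity now gives~\eqref{eq::energy}. Finally, $DG^t$ has at most $2t+3$ non-zero coefficients. By the Cauchy--Schwarz inequality and Parseval's identity, the sum of their norms is at most
\[
C \sqrt t \left( \int_{-\pi}^{\pi} \theta^2 e^{-2c\theta^2 t} \, \mathrm d\theta \right)^{1/2} \leq C t^{-1/4},
\]
which proves~\eqref{eq::smooth}.
\hfill\qed

\subsection{Dissipation of the averaging step}

\begin{lemma}
\label{lem::dissipation}
Let $\Pi \in \{\Pi^+,\Pi^-\}$ and $\ell \geq 1$. Let the real sequences $a$ and $b$ satisfy $Da = b/\ell$, $|a_i| \leq 1$, and $b_i^2 + a_i^2/2 \leq 1$ for all $i$. Then, for all $i$,
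\[
\sqrt{ (\Pi b)_i^2 + (\Pi a)_i^2/2 } \;\leq\; 1 - 2\delta/\ell^2 .
\]
\end{lemma}

\textbf{Proof.} We have $(\Pi b)^2 \leq \Pi(b^2)$ and
\begin{align*}
\Pi(a^2)_i - (\Pi a)_i^2 &= \sum_{j<j'} \kappa_j \kappa_{j'} (a_{i+j}-a_{i+j'})^2 \\
&\geq \kappa^2 b_i^2/\ell^2 .
\end{align*}
Thus, the expression under the root is at most
\[
\Pi(b^2 + a^2/2)_i - \kappa^2 b_i^2/(2\ell^2) .
\]
If $b_i^2 \geq 1/4$, this is at most $1-\kappa^2/(8\ell^2)$. Otherwise, $b_i^2 + a_i^2/2 \leq 3/4$. This entry has weight at least $\kappa$, so the average is at most $1-\kappa/4 \leq 1-\kappa^2/(8\ell^2)$. Taking the root yields the claim.
\hfill\qed

\subsection{Analysis of Algorithm~\ref{alg::set}}
Let $C_1 = \max\{4,2C_0\}$ and let $C_2$ bound the norms of $R^\pm$ on bounded sequences. Choose $\ell_*$ such that
\begin{equation}
\label{eq::ellstar}
\ell_*^{0.9} \geq C_1, \qquad \delta\, \ell_*^{0.187} \geq 2 C_1 C_2 .
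\end{equation}
By~\eqref{eq::smooth}, we can then choose $L$ such that $DG^{L\tau}$ has norm at most $1/(C_1\ell_*^3)$. Let $x \in \mathbb X_0$. All norms of sequences below are maximum norms.

\emph{Bounds on the differences.}
By~\eqref{eq::levels}, we have $\|D^jW^\pm\xi\| \leq M_j$ for $1 \leq j \leq J$. This holds for $j=0$, too: the sequence $W^\pm\xi$ changes sign under a shift by $2n+1$, so $2\|W^\pm\xi\| \leq (2n+1)/\ell_1 \leq 2$. We claim that
\begin{equation}
\label{eq::differences}
\|D^j\xi\| \leq C_1 M_j, \qquad 0 \leq j \leq J+3 .
\end{equation}
For $j>J$, this follows from~\eqref{eq::top} with $t=0$ and $\|D\| \leq 2$. For $j \leq J$, we use downward induction and apply~\eqref{eq::recover} to $D^j\xi$. Since $\ell_{j+1} \geq \ell_*^{0.9} \geq C_1$, we find
\[
\|D^j\xi\| \leq C_0 M_j ( 1 + C_1/\ell_{j+1} ) \leq 2C_0M_j .
\]

\emph{Invariance.}
Fix a sign and $1 \leq j \leq J$, and set
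\[
b = D^jW^\pm\xi/M_j, \qquad a = D^{j-1}W^\pm\xi/M_{j-1}.
\]
These sequences satisfy the conditions of Lemma~\ref{lem::dissipation} with $\ell = \ell_j$. By~\eqref{eq::intertwine} and~\eqref{eq::differences}, replacing $\xi$ by $G^\tau\xi$ turns the pair in~\eqref{eq::levels} into $((\Pi^\pm b)_i, (\Pi^\pm a)_i/\sqrt2)$ plus an error of Euclidean length at most
\begin{align*}
C_1C_2 \left( \frac{M_{j+3}}{M_j} + \frac{M_{j+2}}{M_{j-1}} \right)
&\leq 2C_1C_2\, \ell_{j+3}^{-3} \\
&= 2C_1C_2\, \ell_j^{-2.187} \leq \delta/\ell_j^2 .
\end{align*}
The last step uses~\eqref{eq::ellstar}. Thus, the new pair has length at most $1-\delta/\ell_j^2$ and lies in $\mathbb P_j$. The only instance of~\eqref{eq::top} that is new for $G^\tau\xi$ follows from
\[
\| DG^{L\tau} D^J\xi \| \leq M_J/\ell_*^3 \leq M_{J+3},
\]
where we have used that $\ell_j < \ell_*$ for $j>J$. Hence, $A_n^\tau \mathbb X_0 \subseteq \mathbb X_0$, which implies $A_n\mathbb X \subseteq \mathbb X$.

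\emph{Width and size.}
Since $0.9^{J-1}\ln\ell_1 \geq \ln\ell_* \geq 1$ and $1/\ln(10/9) < 10$, we have $J \leq 10\ln\ln n + C$. Each inequality defining $\mathbb X$ involves at most $J+C$ consecutive entries of the extension, which bounds the width. All constraints are symmetric, so only $2n+1$ sites have to be checked. The polygon $\mathbb P_j$ has $\mathcal O(\ell_j)$ edges, and $\sum_{j \leq J} \ell_j = \mathcal O(n)$.

By~\eqref{eq::differences} with $j=0$ and $p_0=0$, every $x \in \mathbb X$ satisfies $\|x\|_\infty \leq Cn$. On the other hand, $M_{J+3} \geq \ell_1^{-10}$, and all differences occurring in the constraints are bounded by $C2^J\|x\|_\infty \leq Cn\|x\|_\infty$. Therefore, $\mathbb X$ contains all states with $\|x\|_\infty \leq cn^{-11}$.
\hfill\qed

\section{Proof of Theorem~\ref{thm::lower}}
\label{app::lower}
Subsection~\ref{app::symbols} translates local inequalities into polynomials. Subsections~\ref{app::cascades} and~\ref{app::growth} show that repeated splitting makes these polynomials grow, and Subsection~\ref{app::finish} derives the bound on the width. We assume $d^2 \neq k$ throughout. No constant $c$ or $C$ depends on $r$ or on the degree of a polynomial.

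\subsection{Plane waves and local functionals}
\label{app::symbols}
The curve~\eqref{eq::curve} is parametrized by $s$. From now on, $z$, $\mu$, and $\lambda$ denote the rational functions
\[
z = \frac{k-ds}{s(s-d)}, \quad \mu = \frac{k-s^2}{s-d}, \quad \lambda = 1+h\mu .
\]
They satisfy $\mu = s(z-1)$ and $k+d\mu = s^2z$. Consequently, the plane wave $j \mapsto z^j(1,\mu)$ is an eigenvector of $A$ with eigenvalue $\lambda$.

Because $d^2 \neq k$, the points $s_\pm$ differ from $0$, $d$, and $k/d$. This is the only place where the condition is used. Fix disjoint closed discs $\Omega_\pm \subset \mathbb C$ centered at $s_\pm$ that avoid these three points. Set $\Omega = \Omega_+ \cup \Omega_-$ and $\|f\| = \max_\Omega |f|$. At $s = s_\pm$, we have
\begin{equation}
\label{eq::node}
z = \lambda = 1, \quad z' = \frac{2}{d-s_\pm} \neq 0, \quad \lambda' = h s_\pm z' .
\end{equation}
To a real linear functional on window $i$,
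\[
\varphi(x) = \sum_{j=0}^{r-1} ( a_j p_{i+j} + b_j v_{i+j} ),
\]
we assign
\[
f_\varphi(s) = s^{r-1}(s-d)^r \sum_{j=0}^{r-1} (a_j + b_j\mu) z^j .
\]
This is a real polynomial of degree at most $2r$. We will need the estimate
\begin{equation}
\label{eq::norms}
\sum_{j=0}^{r-1} \left( |a_j| + |b_j| \right) \leq C^r \|f_\varphi\| .
\end{equation}
To prove it, set $a(\zeta) = \sum_j a_j\zeta^j$ and $b(\zeta) = \sum_j b_j\zeta^j$. By~\eqref{eq::node}, a fixed small circle centered at $1$ lies in $z(\Omega_+) \cap z(\Omega_-)$. For $\zeta$ on this circle, the bound
\[
| a(\zeta) + s(\zeta-1) b(\zeta) | \leq C^r \|f_\varphi\|
\]
holds for some $s \in \Omega_+$ and for some $s \in \Omega_-$. The discs have positive distance, so $|a|$ and $|b|$ are at most $C^r\|f_\varphi\|$ on the circle. Cauchy's estimates bound their Taylor coefficients at $1$, and expanding the powers of $\zeta-1$ gives~\eqref{eq::norms}.

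\subsection{Cascades}
\label{app::cascades}
A \emph{cascade} of order $\rho$ and length $T$ is a finite rooted forest whose leaves all have depth $T$. Every node $\nu$ carries a real polynomial $f_\nu$ of degree less than $\rho$, and every node other than a root carries a step $\sigma_\nu \in \{-1,0,1\}$. The \emph{defect} of an inner node is
\[
\Delta_\nu = \lambda f_\nu - \sum_{\nu' \text{ child of } \nu} z^{\sigma_{\nu'}} f_{\nu'},
\]
and $E = \sum_\nu \|\Delta_\nu\|$ is the total defect. For a set $\mathcal S$ of nodes, we write
\[
\mathcal M(\mathcal S) = \sum_{\nu \in \mathcal S} \|f_\nu\|, \qquad
q_\pm(\mathcal S) = \sum_{\nu \in \mathcal S} |f_\nu(s_\pm)| .
\]
If $\mathcal S$ consists of all nodes of depth $t$, we write $\mathcal M(t)$ and $q_\pm(t)$. Any set $\mathcal S$ of nodes of equal depth, together with its descendants up to a later depth, is again a cascade, with total defect at most $E$. If $\mathcal S'$ denotes its set of leaves, then~\eqref{eq::node} and the triangle inequality give
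\begin{equation}
\label{eq::monotone}
q_\pm(\mathcal S') \geq q_\pm(\mathcal S) - E .
\end{equation}
Let $I_\nu$ be the sum of the steps on the path from the root to $\nu$. The next lemma shows that the values at $s_+$ and $s_-$ move in opposite directions.

\begin{lemma}
\label{lem::separation}
In a cascade of length $H \geq 1$, let $\mathcal S_+$ be the set of leaves with $I_\nu \leq 0$ and $\mathcal S_-$ the set of the other leaves. Then, for both signs,
\begin{align*}
q_\pm(\mathcal S_\pm) \leq C \Big( &\frac{\mathcal M(0) + \mathcal M(H)}{H} \\
&+ |q_\pm(H) - q_\pm(0)| + E \Big).
\end{align*}
\end{lemma}

\textbf{Proof.} For a node of depth $t$, set $\Phi_\nu = z^{I_\nu}\lambda^{-t}$. In the tree with root $o$, the definition of the defects telescopes to
\begin{equation}
\label{eq::telescope}
f_o = \sum_{\text{leaves}} \Phi_\nu f_\nu + \sum_{\text{inner}} \Phi_\nu \Delta_\nu / \lambda
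\end{equation}
near $s_\pm$. By~\eqref{eq::node} and $|I_\nu| \leq t$, at $s_\pm$ we have $\Phi_\nu = 1$,
\[
\Phi_\nu' = z' \cdot ( I_\nu - t h s_\pm ), \qquad | \Phi_\nu'' - (\Phi_\nu')^2 | \leq Ct .
\]
Cauchy's estimates bound the first two derivatives of $f_\nu$ and $\Delta_\nu$ at $s_\pm$ by $C\|f_\nu\|$ and $C\|\Delta_\nu\|$. Set $\beta_\nu = (I_\nu/H - hs_\pm)^2 \in [0,C]$. Differentiating~\eqref{eq::telescope} twice and dividing by $(Hz')^2$ yields
\begin{align*}
\Big| \sum_{\text{leaves}} \beta_\nu f_\nu(s_\pm) \Big| \leq\;& \frac CH \Big( \|f_o\| + \sum_{\text{leaves}} \|f_\nu\| \Big) \\
&+ C \sum_{\text{inner}} \|\Delta_\nu\| .
\end{align*}
Next, choose $\varsigma \in \{-1,1\}$ with $\varsigma f_o(s_\pm) = |f_o(s_\pm)|$. The numbers $|f_\nu(s_\pm)| - \varsigma f_\nu(s_\pm)$ are non-negative. By~\eqref{eq::telescope}, their sum over the leaves is at most
\[
\sum_{\text{leaves}} |f_\nu(s_\pm)| - |f_o(s_\pm)| + \sum_{\text{inner}} \|\Delta_\nu\| .
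\]
Adding $C$ times this bound to the previous one and summing over all roots, we find that $\sum_{\text{leaves}} \beta_\nu |f_\nu(s_\pm)|$ is bounded by the right-hand side in the lemma. It remains to observe that $\beta_\nu \geq h^2k$ on $\mathcal S_\pm$.
\hfill\qed

\subsection{Growth of cascades}
\label{app::growth}

\begin{lemma}
\label{lem::growth}
Let $T_0$ be a sufficiently large integer, depending only on $k,d,h$, and set $T_{\rho} = T_{\rho-1}^{25}$ for $\rho \geq 1$. Every cascade of order $\rho \geq 0$ and length $T_\rho$ with $\mathcal M(0) > 0$ and $E \leq \mathcal M(0)/T_\rho$ satisfies $\mathcal M(t) \geq 2\mathcal M(0)$ for some $t$.
\end{lemma}

\textbf{Proof.} For $\rho=0$, all polynomials vanish and there is nothing to prove. Assume the statement for $\rho-1$ and write $T = T_{\rho-1}$. Only finitely many constants occur below and none of them depends on $\rho$. Thus, by the choice of $T_0$, we may assume that $T$ exceeds all of them and that $2^T \geq T^7$.

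\emph{Step 1: Division by a linear factor.}
We claim that every cascade of order $\rho$ and length $T^2$ with $\mathcal M(0)>0$ that satisfies
\begin{equation}
\label{eq::small}
S := E + \sum_{t=0}^{T^2} q_\pm(t) \leq \frac{\mathcal M(0)}{T^2}
\end{equation}
for one of the two signs has a depth $t$ with
\begin{equation}
\label{eq::large}
\mathcal M(t) \geq 2^T \mathcal M(0)/T .
\end{equation}
The polynomials $\tilde f_\nu = (f_\nu - f_\nu(s_\pm))/(s-s_\pm)$ form a cascade of order $\rho-1$, whose defects satisfy
\[
(s-s_\pm)\tilde\Delta_\nu = \Delta_\nu - \lambda f_\nu(s_\pm) + \sum_{\nu'} z^{\sigma_{\nu'}} f_{\nu'}(s_\pm).
\]
On the boundary of $\Omega$, the factor $|s-s_\pm|$ lies between two positive constants. The maximum modulus principle therefore gives a constant $C_3$ with
\[
\tilde E \leq C_3 S, \qquad \tilde{\mathcal M}(t) \leq C_3 \mathcal M(t),
\]
and $\mathcal M(0) \leq S + C_3 \tilde{\mathcal M}(0)$. By~\eqref{eq::small}, we obtain $\tilde{\mathcal M}(0) \geq \mathcal M(0)/(2C_3)$ and, since $T \geq 2C_3^2$, also $\tilde E \leq \tilde{\mathcal M}(0)/T$. We now apply the induction hypothesis $T$ times, each time restarting at the depth at which $\tilde{\mathcal M}$ has doubled. The condition on the defect remains valid, and each application advances by at most $T$ levels. Hence, $\tilde{\mathcal M}(t) \geq 2^T\tilde{\mathcal M}(0)$ for some $t \leq T^2$, which implies~\eqref{eq::large}.

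\emph{Step 2: A lower bound on $\mathcal M$.}
Suppose that the lemma fails for $\rho$. After scaling, there is a cascade of order $\rho$ and length $T^{25}$ with $\mathcal M(0)=1$, $E \leq T^{-25}$, and $\mathcal M(t)<2$ for all $t$. By Step~1, its part up to depth $T^2$ violates~\eqref{eq::small}. Thus, $q_+(t) \geq 2T^{-5}$ for some $t \leq T^2$, and~\eqref{eq::monotone} gives
\begin{equation}
\label{eq::floor}
\mathcal M(t) \geq q_+(t) \geq T^{-5} \quad \text{for all } t \geq T^2 .
\end{equation}

\emph{Step 3: Separation of the waves.}
Set $H = T^{12}$ and let $E(t)$ be the total defect of the nodes of depth less than $t$. By~\eqref{eq::monotone}, applied to single levels, both sequences $q_\pm(t) + E(t)$ are non-decreasing. They take values in $[0,3]$. The range from $T^2$ to $T^{25}$ contains $H$ consecutive intervals of length $2H$. On one of them, say $[t_0,t_0+2H]$, both sequences increase by at most $6/H$. Consequently, $q_+$ and $q_-$ vary by at most $7/H$ on this interval.

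Apply Lemma~\ref{lem::separation} to the part of the cascade between the depths $t_0$ and $t_1 = t_0+H$. It splits the nodes of depth $t_1$ into two sets $\mathcal S_\pm$ with $q_\pm(\mathcal S_\pm) \leq C/H$. By~\eqref{eq::floor}, we can fix a sign with $\mathcal M(\mathcal S_\pm) \geq T^{-5}/2$. Let $\mathcal S'$ be the set of descendants of $\mathcal S_\pm$ at a depth $t \in [t_1,t_1+T^2]$. Applying~\eqref{eq::monotone} to the complementary set $\mathcal S_\mp$ yields
\[
q_\pm(\mathcal S') \leq q_\pm(t) - q_\pm(t_1) + q_\pm(\mathcal S_\pm) + E \leq C/H .
\]
Thus, the cascade of length $T^2$ with roots $\mathcal S_\pm$ has $S \leq CT^{-10} \leq T^{-9}$ and satisfies~\eqref{eq::small}. By~\eqref{eq::large}, the original cascade has a depth $t$ with $\mathcal M(t) \geq 2^TT^{-6}/2 \geq 2$. This is a contradiction.
\hfill\qed

\subsection{From invariant sets to cascades}
\label{app::finish}
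Let $\mathbb X$ be admissible and of width at most $r$, and set $T = T_{2r+1} \geq 2r+1$. We show that $n < 10T^3$ if $T_0$ is sufficiently large. Since $\ln T = 25^{2r+1}\ln T_0$ and $2\ln 25 < 7$, this gives $\ln\ln n \leq 7r + C$ and proves the theorem. Suppose, then, that $n \geq 10T^3$.

\emph{Step 1: A local maximum principle.}
In~\eqref{eq::width}, we may take $K_i$ to be the projection of $\mathbb X$ onto window $i$. Let $N_i(x)$ be the gauge of $K_i \cap (-K_i)$ evaluated at $x_{[i]}$. We claim that
\begin{equation}
\label{eq::maximum}
N_i(Ax) \leq \max\{ N_{i-1}(x), N_i(x), N_{i+1}(x) \}
\end{equation}
for all sequences $x$ and all $2 \leq i \leq n-r$. Suppose that $x_{[j]} \in K_j$ for $|j-i| \leq 1$. Pick $x',x'' \in \mathbb X$ that agree with $x$ on the windows $i-1$ and $i+1$, respectively. Form the state that equals $x$ at the sites $i-1,\ldots,i+r$, equals $x'$ to their left, and equals $x''$ to their right. It satisfies all constraints in~\eqref{eq::width} and so lies in $\mathbb X$. On window $i$, its successor equals $(Ax)_{[i]}$ for every input. Control invariance gives $(Ax)_{[i]} \in K_i$. Applying this to $x$ and $-x$ and scaling proves~\eqref{eq::maximum}.

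\emph{Step 2: Doubling.}
Let $\mathcal K_i$ be the compact convex set of functionals $\varphi$ on window $i$ with $|\varphi| \leq N_i$, so that $N_i(x) = \max_{\varphi \in \mathcal K_i}\varphi(x)$. Set
\[
F_i = \max_{\varphi \in \mathcal K_i} \|f_\varphi\| .
\]
This number is finite because $0$ is an interior point of $\mathbb X$. It is positive by~\eqref{eq::norms}, because $\mathbb X$ is bounded. By~\eqref{eq::maximum} and the separation theorem, every $\varphi \in \mathcal K_i$ satisfies
\[
\varphi \circ A = \sum_{\sigma=-1}^{1} \vartheta_\sigma \varphi_\sigma, \qquad \varphi_\sigma \in \mathcal K_{i+\sigma},
\]
with non-negative weights $\vartheta_\sigma$ that sum to $1$. Evaluating this identity on the plane waves gives
\[
\lambda f_\varphi = \sum_{\sigma=-1}^{1} z^\sigma \vartheta_\sigma f_{\varphi_\sigma} .
\]
Start from a functional that attains $F_i$ and repeat this splitting $T$ times, multiplying each polynomial by the product of the weights along its path. The result is a cascade of order $2r+1$ with $E=0$, $\mathcal M(0) = F_i$, and $\mathcal M(t) \leq \max_{|j-i| \leq t} F_j$. By Lemma~\ref{lem::growth},
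\begin{equation}
\label{eq::doubling}
\max_{|j-i| \leq T} F_j \geq 2F_i
\end{equation}
whenever $[i-T,i+T] \subseteq [2,n-r]$.

Set $i_0 = \lfloor n/2 \rfloor$ and $\alpha = 1/(2T)$. All indices within distance $4T^3$ of $i_0$ lie in $[2,n-r]$. Let $i$ maximize $F_je^{-\alpha|j-i_0|}$ over $|j-i_0| \leq 2T^3$. Since $2e^{-\alpha T} > 1$, inequality~\eqref{eq::doubling} forces $|i-i_0| > 2T^3-T \geq T^3$. Moreover,
\begin{equation}
\label{eq::ramp}
F_j \leq F_i\, e^{-\alpha|j-i|}
\end{equation}
for all $j$ between $i_0$ and $i$. From now on, $\varphi \in \mathcal K_i$ attains $F_i$.

\emph{Step 3: Testing with a growing wave.}
Let $\pm$ be the sign of $i_0-i$. By~\eqref{eq::node}, there is a real interval near $s_\pm$, of length at least $c/T$, on which
\[
\alpha/2 \leq \pm\ln z \leq \alpha .
\]
On this interval, $\lambda = 1+hs(z-1) \geq 1+c/T$. Take $2r+1$ equally spaced points spanning it. Their spacing is at least $c/T^2$, so the associated Lagrange polynomials are bounded on $\Omega$ by $(CT^2)^{2r} \leq T^{6r}$. Hence, one of these points $s$ satisfies $|f_\varphi(s)| \geq T^{-7r}F_i$. For this $s$, consider the real plane wave $\chi_j = z^{j-i}(1,\mu)$ and set $t = T^3$. Since $A^t\chi = \lambda^t\chi$,
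\begin{equation}
\label{eq::wave}
|\varphi(A^t\chi)| \geq e^{cT^2} C^{-r} T^{-7r} F_i .
\end{equation}

Next, we cut the wave. Let $x$ equal $\chi$ at the sites $j \leq i$ if $i_0<i$, or at the sites $j \geq i+r-1$ if $i_0>i$, and let $x$ vanish elsewhere. Then $x$ vanishes on every window whose index lies beyond $i$, as seen from $i_0$. On a window $j$ between $i_0$ and $i$, its entries are bounded by $Ce^{\alpha|j-i|}$, because $\alpha r \leq 1$. By~\eqref{eq::norms} and~\eqref{eq::ramp}, we have $N_j(x) \leq C^rF_i$ for all $|j-i| \leq t$. Iterating~\eqref{eq::maximum} gives
\[
|\varphi(A^tx)| \leq C^rF_i .
\]
The remainder $\chi-x$ is a geometrically decaying tail with $\|\chi-x\|_2 \leq CT$. By~\eqref{eq::energy}, its velocities stay bounded by $CT$ in the $2$-norm under the iteration of $A$. Its positions are obtained by summing the velocities, so $\|A^t(\chi-x)\|_2 \leq CtT$. Using~\eqref{eq::norms} once more, we find
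\[
|\varphi(A^t(\chi-x))| \leq C^rT^4F_i .
\]
Adding the last two bounds on $\varphi$ and comparing with~\eqref{eq::wave} yields
\[
e^{cT^2} \leq C^r T^{7r+4} \leq T^{12T} .
\]
This is false for all $T \geq T_0$ if $T_0$ is sufficiently large, which completes the proof.
\hfill\qed

\end{document}
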